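# WHEN ABNORMAL BEHAVIOR CAN BE DETECTED: A NECESSARY AND SUFFICIENT CONDITION RELATIVE TO A REFERENCE MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent observations are drawn from an arbitrary unknown distribution concentrated on an unknown member $S$ of a given class of Borel subsets of $\mathbb R^d$. The class contains $\mathbb R^d$ and is otherwise unrestricted. Abnormal observations fall outside $S$ and have a density with respect to a known probability measure $\lambda$. We show that they can be detected consistently if and only if the empirical measures $\lambda_m$ of a sample from $\lambda$ satisfy, with probability one, $\limsup\lambda_m(S)\le\lambda(S)$ for all sets of the class at once. When this condition fails, the amount by which it fails is the smallest limiting $\lambda$-probability of a miss that can be guaranteed with vanishing false alarms. The same condition characterizes the existence of a consistent two-sample test of support inclusion, provided that the likelihood ratio is bounded under the null hypothesis. A corresponding criterion is given for observations having densities.

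**1. Introduction.** A monitored machine typically supplies many records of healthy operation and none of failure. Devroye and Wise [9] turned this situation into an estimation problem. The records $X_1,\dots,X_n$ are independent with unknown distribution $\mu$, and a new measurement, with distribution $\nu$, is abnormal if it lies outside the support $S$ of $\mu$. They estimated $S$ by a union $S_n$ of small balls around the records. With suitable radii, the error probability $\nu(S\Delta S_n)$ tends to zero for every $\mu$ and for every $\nu$ whose restriction to $S$ is absolutely continuous with respect to $\mu$.

The only prior knowledge about the normal region in that theorem is that it is closed. We ask exactly what prior knowledge makes detection possible. The knowledge is represented by a class $\mathcal S$ of Borel sets containing the normal region $S$, and of $\mu$ we assume only that $\mu(S)=1$. We suppose that $\mathbb R^d\in\mathcal S$, so that it may be that nothing is abnormal. We also suppose that outside $S$ the measure $\nu$ has a density with respect to a known probability measure $\lambda$. With $\lambda$ Gaussian, for example, all ordinary densities are allowed.

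Much of the work following [9] obtains rates under geometric or smoothness assumptions (Korostelev and Tsybakov [14], Cuevas and Fraiman [7], Baíllo, Cuevas and Justel [2]). Abstract classes have been treated through uniform deviation bounds (Scott and Nowak [21], Gao et al. [11]). Natarajan [19] characterized uniform learning from positive examples with one-sided error. Closest to our setting, Lee, Mehrotra and Zampetakis [16] showed that Vapnik–Chervonenkis classes can be learned from positive examples when a suitable reference measure is available. Fang et al. [10] and Garov and Chaudhuri [12] gave impossibility theorems and conditions for detection in several particular models. The general criteria of Le Cam and Schwartz [15] and Dembo and Peres [8] are phrased in terms of topologies on the family of distributions. We know of no earlier criterion for consistent detection that is phrased in terms of the sets and applies to an arbitrary class.

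Our first problem is to classify one new measurement. In § 2 we show that this can be done consistently if and only if almost every sample from $\lambda$ satisfies

$$\limsup_{m\to\infty}\lambda_m(S)\le\lambda(S)\qquad\text{for all }S\in\mathcal S .$$

A question about all distributions $\mu$ and all detectors is thus decided by a strong law under the single measure $\lambda$. For closed sets, this law is the portmanteau theorem. We also find that whenever a consistent detector exists, there is one that works on arbitrary sequences of records, without any probabilistic assumption. In § 3 we show by examples that the condition does not reduce to countably many uniform laws, that it fails for open sets of bounded perimeter, and that the reference measure cannot be dispensed with.

Our second problem, also from [9], is to decide from $n$ new measurements whether $\nu(S^c)=0$. In § 4 we show that, with a bounded likelihood ratio under the null hypothesis, it is solvable for exactly the same classes.

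**2. Classifying one new measurement.** Fix a Borel probability measure $\lambda$ on $\mathbb R^d$ and a class $\mathcal S$ of Borel sets with $\mathbb R^d\in\mathcal S$. No measurability is required of the class itself. A pair $(S,\mu)$ is *admissible* if $S\in\mathcal S$ and $\mu$ is a probability measure with $\mu(S)=1$.

A *detector* is a sequence of Borel functions $a_n(x_1,\dots,x_n;z)$ with values in $[0,1]$, giving the probability that $z$ is declared normal. If $a_n$ takes only the values 0 and 1, the detector is *nonrandomized*, and $S_n$ denotes the set of accepted points $z$. Let $X_1,X_2,\dots$ be independent with distribution $\mu$. The probabilities of a false alarm and of a miss are

$$\alpha_n=\int\bigl(1-a_n(X_1,\dots,X_n;z)\bigr)\,\mu(dz),\qquad \beta_n=\int_{S^c}a_n(X_1,\dots,X_n;z)\,\lambda(dz).$$

The detector is *consistent* if both tend to zero in probability for every admissible pair. Equivalently, the error probability of [9],

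$$L_n=\int_S(1-a_n)\,d\nu+\int_{S^c}a_n\,d\nu ,$$

tends to zero in probability whenever $\nu|_S\ll\mu$ and $\nu|_{S^c}\ll\lambda$. The same equivalence holds for convergence with probability one (wp1).

For a sequence $y=(y_1,y_2,\dots)$ in $\mathbb R^d$, let $\lambda_m$ be the empirical measure of $y_1,\dots,y_m$. We say that $\mathcal S$ has *property* $P(\delta)$ if there is a Borel set $\Omega$ of sequences, with $\lambda^\infty(\Omega)=1$, such that

$$\limsup_{m\to\infty}\lambda_m(S)\le\lambda(S)+\delta\qquad\text{for all }y\in\Omega\text{ and all }S\in\mathcal S. \tag{1}$$

The exceptional set may not depend on $S$, but the speed of convergence may.

THEOREM 1. *Let $\mathcal S$ be any class of Borel sets containing $\mathbb R^d$, and let $0\le\delta<1$. The following statements are equivalent.*

(a) *Some detector satisfies $E\alpha_n\to0$ and $\limsup E\beta_n\le\delta$ for every admissible pair.*

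(b) *The class $\mathcal S$ has property $P(\delta)$.*

(c) *For every sequence $1\le\omega_n\uparrow\infty$, some nonrandomized detector satisfies, on every sequence $x_1,x_2,\dots$,*

$$\#\{t\le n:x_t\notin S_{t-1}\}\le\omega_n\quad\text{for all }n,$$

*and $\limsup\lambda(S_n\setminus S)\le\delta$ for every $S\in\mathcal S$ that contains all the $x_t$.*

(d) *For every sequence $1\le\omega_n\uparrow\infty$, some nonrandomized detector satisfies, for every admissible pair,*

$$E\alpha_n\le\omega_n/n,\qquad \alpha_n\to0\ \text{ wp1},\qquad \limsup\beta_n\le\delta\ \text{ wp1}.$$

*In particular, a consistent detector exists if and only if $\mathcal S$ has property $P(0)$.*

The proof uses three lemmas. The first localizes (1).

LEMMA 1. *Suppose that $P(\delta)$ holds and that $B$ is a Borel set. Then there is a Borel set $\Omega_B$ with $\lambda^\infty(\Omega_B)=1$ such that*

$$\limsup\lambda_m(S\setminus B)\le\lambda(S\setminus B)+\delta\qquad\text{for all }y\in\Omega_B,\ S\in\mathcal S.$$

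*Proof.* If $\lambda(B)=0$, take $\Omega_B=\Omega$. Otherwise, form a random sequence $y'$ from $y$ by replacing each term that lies in $B$ with an independent point drawn from $\lambda(\cdot\mid B)$. If $y$ has distribution $\lambda^\infty$, so does $y'$. By Fubini's theorem, the Borel set

$$\Omega_B=\{y:\lambda_m(B)\to\lambda(B)\text{ and }P\{y'\in\Omega\}=1\}$$

has measure one. Fix $y\in\Omega_B$ and $S\in\mathcal S$. The empirical measures of $y'$ satisfy

$$\lambda_m'(S)=\lambda_m(S\setminus B)+\lambda'_m(S\cap B),$$

and the last term tends to $\lambda(S\cap B)$ wp1 by the strong law. Now apply (1) to $y'$. Q.E.D.

The second lemma controls a family of finite sets whose members capture only a small part of a random sample. It is in the spirit of the container method of combinatorics (see Campos and Samotij [6]), and its potential function is a random playout, as in Rakhlin, Shamir and Sridharan [20]. From now on $Y_1,Y_2,\dots$ are independent with distribution $\lambda$. In statements about measurability, finite sets are represented by tuples.

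LEMMA 2. *Let $\mathcal A$ be a nonempty Borel family of finite subsets of $\mathbb R^d$, closed under taking subsets. Let $0<\gamma<1$, and suppose that*

$$H=\max_{A\in\mathcal A}\#\{i\le m:Y_i\in A\}$$

*satisfies $EH\le vm$. Then there are sets $C(F)$, $F\in\mathcal A$, with $\lambda(C(F))\le v/(1-\gamma)$ and with the following property. If $\{x_1,\dots,x_k\}\in\mathcal A$ and $x_i\notin C(\{x_1,\dots,x_{i-1}\})$ for every $i\le k$, then $k\le vm/\gamma$. The relation $x\in C(F)$ is Borel, jointly with any parameter on which $\mathcal A$ depends in a Borel way.*

*Proof.* For $F\in\mathcal A$ put

$$H_F(y_1,\dots,y_j)=\max_{F\subset A\in\mathcal A}\#\{i\le j:y_i\in A\}.$$

Only subsets $A$ of $F\cup\{y_1,\dots,y_j\}$ need be considered, so this function is Borel. Define

$$W(F)=\frac1m\sum_{j=0}^{m-1}EH_F(Y_1,\dots,Y_j),$$

$$g_F(x)=\frac1m\sum_{j=0}^{m-1}E\bigl\{H_F(Y_1,\dots,Y_j,x)-H_F(Y_1,\dots,Y_j)\bigr\}.$$

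Then $0\le W(F)\le vm$ and $g_F\ge0$. On integration the second sum telescopes, giving

$$\int g_F\,d\lambda=\frac1m EH_F(Y_1,\dots,Y_m)\le v .$$

By Markov's inequality, $C(F)=\{x:g_F(x)>1-\gamma\}$ has measure at most $v/(1-\gamma)$.

If $F\cup\{x\}\in\mathcal A$, then $H_F(y_1,\dots,y_j,x)\ge1+H_{F\cup\{x\}}(y_1,\dots,y_j)$. Hence

$$W(F\cup\{x\})\le W(F)+g_F(x)-1 .$$

Adjoining a point outside $C(F)$ therefore lowers $W$ by at least $\gamma$. This can happen at most $vm/\gamma$ times. Q.E.D.

The third lemma transfers the behavior of a procedure from distributions on $S$ to a distribution that need not be concentrated on $S$. Its category argument is related to those of [8] and [15], and to the locking sequences of Blum and Blum [4]. We state it so that it also applies in § 4. Given Borel functions $a_n:(\mathbb R^d)^n\times(\mathbb R^d)^{l(n)}\to[0,1]$, write

$$J_n(\mu,\sigma)=\int a_n\,d(\mu^n\times\sigma^{l(n)}).$$

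LEMMA 3. *There is a Borel set $\Omega'$, depending only on $\lambda$ and $(a_n)$, with $\lambda^\infty(\Omega')=1$ and with the following property. Let $y\in\Omega'$, and let $S$ be a Borel set with $c=\limsup\lambda_m(S)>0$. Then there is a Borel function $h$, with $0\le h\le1$ and $\int h\,d\lambda=c$, for which the following holds.*

*Suppose that $\sigma\le M\lambda$ for some finite $M$, and that*

$$\limsup J_n(\mu,\sigma)\le\delta\quad\text{for every probability measure }\mu\text{ with }\mu(S)=1. \tag{2}$$

*Then for every $\varepsilon>0$ there are $\eta>0$ and a probability measure $\pi\ge\eta h\lambda$ such that $\limsup J_n(\pi,\sigma)\le\delta+\varepsilon$.*

*Proof.* Let $\mathcal G_n$ be a countable, uniformly dense subset of the compactly supported continuous functions from the domain of $a_n$ to $[0,1]$. Its members approximate $a_n$ in $L_1$ of any finite Borel measure. For $g\in\mathcal G_n$ and a finite measure $\tau$, put

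$$D_{n,g}(\tau)=\int|a_n-g|\,d(\tau^n\times\lambda^{l(n)}).$$

Let $\kappa_0=\lambda$ and $\kappa_j=\lambda+j\lambda_j$. Let $\Omega'$ be the set of sequences for which $\lambda_m\to\lambda$ weakly and

$$\lim_{m\to\infty}D_{n,g}(\kappa_j+\lambda_m)=D_{n,g}(\kappa_j+\lambda)\quad\text{for all }n,\ j\ge0,\ g\in\mathcal G_n. \tag{3}$$

Weak convergence holds wp1 (Varadarajan [23]). To verify (3), condition on $y_1,\dots,y_j$ and expand $(\kappa_j+\lambda_m)^n$ into $2^n$ terms. Each term gives the average of a bounded Borel kernel over all $k$-tuples from $y_1,\dots,y_m$, for some $k\le n$. Tuples having a repeated index, or an index at most $j$, form a fraction $O(1/m)$ of the total. The average over the other tuples is a $U$-statistic, which converges to its mean wp1 by Hoeffding's strong law [22, § 5.4]. Thus $\lambda^\infty(\Omega')=1$.

Fix $y\in\Omega'$ and $S$, and let $\rho_m$ be the restriction of $\lambda_m$ to $S$. Since $\rho_m\le\lambda_m$, there is a subsequence along which $\lambda_m(S)\to c$ and $\rho_m$ converges weakly to a measure $\rho\le\lambda$ of mass $c$. Write $\rho=h\lambda$. Below, $m$ runs through this subsequence.

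Let $\sigma$, $\delta$ and $\varepsilon$ be given. The probability measures on the countable set $S\cap\{y_1,y_2,\dots\}$ form a complete metric space under the $L_1$ distance. On it each $J_n(\cdot,\sigma)$ is continuous. By (2), the closed sets

$$F_N=\{\mu:J_n(\mu,\sigma)\le\delta+\varepsilon\text{ for all }n\ge N\}$$

cover this space. By Baire's theorem, some $F_N$ contains a closed ball with center $\mu_0$ and radius $2\eta$, where $0<\eta<1$. We may take $\mu_0$ finitely supported, so that $\mu_0\le\kappa_j$ for some $j$. Put

$$\pi_m=(1-\eta\lambda_m(S))\mu_0+\eta\rho_m,\qquad \pi=(1-\eta c)\mu_0+\eta\rho .$$

Then $\pi_m\in F_N$, and $\pi_m\to\pi$ weakly. Moreover, $\pi_m\le\kappa_j+\lambda_m$ and $\pi\le\kappa_j+\lambda$. For fixed $n$ and any $g\in\mathcal G_n$, it follows that

$$\begin{aligned}|J_n(\pi_m,\sigma)-J_n(\pi,\sigma)|\le{}&\Bigl|\int g\,d\bigl((\pi_m^n-\pi^n)\times\sigma^{l(n)}\bigr)\Bigr|\\&+M^{l(n)}\bigl[D_{n,g}(\kappa_j+\lambda_m)+D_{n,g}(\kappa_j+\lambda)\bigr].\end{aligned} \tag{4}$$

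The first term tends to zero by weak convergence. By (3), the second tends to $2M^{l(n)}D_{n,g}(\kappa_j+\lambda)$, which can be made arbitrarily small by the choice of $g$. Hence $J_n(\pi,\sigma)=\lim_mJ_n(\pi_m,\sigma)\le\delta+\varepsilon$ for all $n\ge N$. Q.E.D.

*Proof of Theorem 1.* **(a) implies (b).** Apply Lemma 3 to the detector, with $l(n)=1$. Let $y\in\Omega'$ and $S\in\mathcal S$. We may assume that $c=\limsup\lambda_m(S)>0$. With $\sigma=\lambda|_{S^c}$ we have $J_n(\mu,\sigma)=E\beta_n$, so (2) holds. Given $\varepsilon>0$, take $h$, $\eta$ and $\pi$ from the lemma, and let $\bar a_n(z)=\int a_n(x;z)\,\pi^n(dx)$.

The pair $(\mathbb R^d,\pi)$ is admissible, and so

$$\eta\int(1-\bar a_n)h\,d\lambda\le\int(1-\bar a_n)\,d\pi\to0 .$$

Thus $\bar a_n\to1$ in $\lambda$-measure on $\{h>0\}$. Therefore

$$\lambda(\{h>0\}\setminus S)\le\liminf\int_{S^c}\bar a_n\,d\lambda=\liminf J_n(\pi,\sigma)\le\delta+\varepsilon .$$

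It follows that $c\le\lambda\{h>0\}\le\lambda(S)+\delta+\varepsilon$. Since $\varepsilon$ is arbitrary, (1) holds on $\Omega'$.

**(b) implies (c).** We build a detector that uses its own alarms to assemble a sequence in $\Omega_B$. Infinitely many alarms would produce a sequence violating Lemma 1.

Let $\mathcal B$ be the countable algebra generated by the boxes with rational vertices. Fix $B\in\mathcal B$ and a rational $\gamma\in(0,1)$, and put $u=\delta+3\gamma$. By inner regularity, there is a set $K\subset\Omega_B$, compact in the product topology, with $\lambda^\infty(K)>0$. For a finite word $w$ with letters in $\mathbb R^d$, let

$$p(w)=\lambda^\infty\{z:wz\in K\},$$

where $wz$ denotes concatenation. Call $w$ *viable* if $p(w)>0$. The empty word is viable. Since $K$ is closed, an infinite sequence with infinitely many viable initial segments belongs to $K$.

For viable $w$, let $m=m(w)$ be the least positive integer such that

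$$|w|\le\gamma m\qquad\text{and}\qquad\exp(-2\gamma^2m)\le p(w). \tag{5}$$

Call a finite set $A$ *rich for $w$* if there are a set $I\subset\{1,\dots,m\}$ with $|I|>um$ and points $z_i\in A$, $i\in I$, not necessarily distinct, with the following property: when the remaining letters $z_i$ are drawn independently from $\lambda$, the word $wz_1\cdots z_m$ is viable with positive probability. Let $\mathcal A_w$ be the family of finite sets that are not rich for $w$. It contains the empty set, is closed under taking subsets, and is Borel jointly in $w$.

We claim that Lemma 2 applies to $\mathcal A_w$ with $v=u+\gamma$. Let $V$ be the event that $wY_1\cdots Y_m$ is viable. Then

$$P(V)\ge Ep(wY_1\cdots Y_m)=p(w).$$

For each $I$, the conditional probability of $V$ given $(Y_i)_{i\in I}$ is positive almost surely on $V$. So, almost surely on $V$, every finite set containing $Y_i$ for more than $um$ indices $i\le m$ is rich. Hence $P\{H\le um\}\ge p(w)$. Changing one $Y_i$ changes $H$ by at most one, and McDiarmid's inequality [18] gives

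$$P\{H\le EH-t\}\le\exp(-2t^2/m),\qquad t>0 .$$

If $EH>(u+\gamma)m$, these two bounds contradict (5). This proves the claim. Let $C_w(F)$ be the sets given by Lemma 2, so that

$$\lambda(C_w(F))\le\frac{\delta+4\gamma}{1-\gamma}. \tag{6}$$

We now define a sequential rule, the *monitor* $M(B,\gamma)$. Its state is a pair $(w,F)$, with $w$ viable and $F\in\mathcal A_w$. Initially both are empty. It accepts the region $B\cup C_w(F)$, and an accepted observation leaves the state unchanged. Any other observation $x$ raises an alarm and is treated as follows.

(i) If $F\cup\{x\}\in\mathcal A_w$, replace $F$ by $F\cup\{x\}$.

(ii) Otherwise $F\cup\{x\}$ is rich for $w$. Replace $w$ by a viable word $wz$, where $z$ has length $m(w)$ and more than $um(w)$ of its letters lie in $F\cup\{x\}$. Reset $F$ to the empty set.

The word in (ii) can be chosen in a Borel way. Indeed, there are finitely many choices of $I$ and $(z_i)_{i\in I}$, and we take the first that witnesses richness. For the other letters we use the fact that a Borel set whose nonempty sections have positive measure admits a Borel selection [13, Corollary 18.7].

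Suppose that all observations lie in a set $S\in\mathcal S$ with $\lambda(S\setminus B)<\gamma$. We show that the monitor raises only finitely many alarms. By Lemma 2, step (i) cannot be repeated indefinitely with the same $w$. Infinitely many alarms would therefore extend $w$ infinitely often, to a sequence $y\in K\subset\Omega_B$. Every observation that raises an alarm lies in $S\setminus B$. Also $u<1$, since otherwise no set is rich. After each extension, the proportion of the letters of $wz$ that lie in $S\setminus B$ thus exceeds

$$\frac{um}{|w|+m}\ge\frac u{1+\gamma}\ge u-\gamma=\delta+2\gamma .$$

But Lemma 1 gives $\limsup\lambda_m(S\setminus B)\le\delta+\gamma$ for $y$, a contradiction.

It remains to combine the monitors. List them as $M_1,M_2,\dots$, run each on the whole sequence, and let $e_j(t)$ be the number of alarms of $M_j$ on $x_1,\dots,x_t$. Let $S_t$ be the intersection of the current acceptance regions of those $M_j$ for which

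$$j+e_j(t)\le\sqrt{\omega_{t+1}}, \tag{7}$$

with $S_t=\mathbb R^d$ if there are none. If $t\le n$ and $x_t\notin S_{t-1}$, then some $M_j$ with $j+e_j(t-1)\le\sqrt{\omega_n}$ raises an alarm at time $t$, and the pair $(j,e_j(t-1))$ never recurs. There are at most $\omega_n$ such pairs. This gives the first assertion of (c).

Now let $S\in\mathcal S$ contain all the $x_t$. Given $\gamma$, choose $B\in\mathcal B$ with $\lambda(S\Delta B)<\gamma$. The monitor $M(B,\gamma)$ raises finitely many alarms, so it satisfies (7) for all large $t$. By (6),

$$\limsup\lambda(S_t\setminus S)\le\gamma+\frac{\delta+4\gamma}{1-\gamma}.$$

Letting $\gamma\to0$ gives the second assertion.

**(c) implies (d).** We convert the sequential rule by voting (compare Littlestone [17]). We may assume that $\omega_n\le\sqrt n$. Take the detector of (c) for the sequence $\sqrt{\omega_n}$. Let $S_n'$ be the set of points that lie outside at most $n/\sqrt{\omega_n}$ of the sets $S_0,\dots,S_{n-1}$. By Markov's inequality,

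$$\mu(S_n'^{\,c})\le\frac{\sqrt{\omega_n}}n\sum_{t=1}^n\mu(S_{t-1}^c),\qquad \Bigl(1-\frac1{\sqrt{\omega_n}}\Bigr)\lambda(S'_n\setminus S)\le\frac1n\sum_{t=1}^n\lambda(S_{t-1}\setminus S).$$

The second inequality gives $\limsup\beta_n\le\delta$ wp1. The sum in the first differs from $\#\{t\le n:X_t\notin S_{t-1}\}$, which is at most $\sqrt{\omega_n}$, by a martingale with increments bounded by one. This martingale has mean zero, so $E\alpha_n\le\omega_n/n$. It is $o(n^{3/4})$ wp1, by Azuma's inequality and the Borel–Cantelli lemma. Since $\sqrt{\omega_n}\le n^{1/4}$, we get $\alpha_n\to0$ wp1.

Finally, **(d) implies (a)** by Fatou's lemma, since $\alpha_n$ and $\beta_n$ are bounded. Q.E.D.

There is a least $\delta\in[0,1]$ for which $P(\delta)$ holds, since a countable union of null sets is null. By Theorem 1, this number is exactly the least limiting probability of a miss that can be guaranteed while false alarms vanish.

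The equivalence of (a) and (c) shows that independence of the records is not what makes detection possible. Comparable passages between random and arbitrary sequences occur in language identification (Angluin [1]) and in classification (Bousquet et al. [5]).

The closed sets have property $P(0)$ for every $\lambda$, because $\lambda_m\to\lambda$ weakly wp1. So does every class that obeys the uniform strong law under $\lambda$. Further examples can be built from these.

COROLLARY. *Suppose that each of the classes $\mathcal S_1,\mathcal S_2,\dots$ contains $\mathbb R^d$ and admits a consistent detector. Then so does the smallest class that includes all of them and the closed sets, and is closed under finite unions and countable intersections.*

*Proof.* For almost every $y$, we have $\lambda_m(B)\to\lambda(B)$ for all $B\in\mathcal B$, and the conclusion of Lemma 1 holds with $\delta=0$ for all $B\in\mathcal B$ and all the generating sets. Fix such a $y$. Consider the Borel sets $S$ such that, for each $\varepsilon>0$, some $B\in\mathcal B$ satisfies

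$$\lambda(B\setminus S)<\varepsilon\qquad\text{and}\qquad\limsup\lambda_m(S\setminus B)<\varepsilon .$$

This family includes the generating sets and is closed under finite unions and intersections. It is also closed under countable intersections, since these are approximated from outside in $\lambda$-measure by finite ones. Its members satisfy $\limsup\lambda_m(S)\le\lambda(S)+2\varepsilon$ for every $\varepsilon>0$. Hence $P(0)$ holds. Q.E.D.

The necessity of (1) was proved with discrete distributions $\mu$. If the records are known to have a density, only the parts of $S$ that a density can see should matter. Let $A(x,r)$ be the closed Euclidean ball with center $x$ and radius $r$. Let $S^*$ be the set of Lebesgue density points of $S$, that is, the points $x$ at which the fraction of the volume of $A(x,r)$ lying in $S$ tends to one as $r\to0$. This is a Borel set, and it differs from $S$ by a Lebesgue null set.

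THEOREM 2. *Let $\lambda$ be equivalent to Lebesgue measure, let $\mathcal S$ be any class of Borel sets containing $\mathbb R^d$, and let $0\le\delta<1$. There is a detector satisfying $E\alpha_n\to0$ and $\limsup E\beta_n\le\delta$ for every admissible pair in which $\mu$ has a density if and only if $\{S^*:S\in\mathcal S\}$ has property $P(\delta)$.*

*Proof.* Replacing each $S$ by $S^*$ does not change the detection problem. We may therefore assume that every point of $S$ is a density point of $S$. Sufficiency then follows from Theorem 1.

For necessity, we show that for such sets Lemma 3 remains true when (2) is assumed only for measures with densities, and that $\pi$ can be taken to have a density. The proof that (a) implies (b) then applies unchanged.

Add one requirement to the definition of $\Omega'$: every tuple of terms of $y$ with distinct indices is a Lebesgue point of each kernel of the corresponding order in the expansions of $D_{n,g}(\lambda+\lambda_m)$. There are countably many kernels, so this holds wp1. Let $U_T$ denote the uniform distribution on $T$, and put

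$$\lambda_m^r=\frac1m\sum_{i\le m}U_{A(y_i,r)},\qquad\rho_m^r=\frac1m\sum_{i\le m,\ y_i\in S}U_{S\cap A(y_i,r)} .$$

For fixed $m$ and all small $r$, we have $\rho_m^r\le2\lambda_m^r$. Since only tuples with a repeated index can contribute to the following limit,

$$\limsup_{r\to0}\bigl|D_{n,g}(\lambda+\lambda_m^r)-D_{n,g}(\lambda+\lambda_m)\bigr|\le\frac{2^nn^2}m .$$

Enumerate the pairs $(n,g)$. Choose $r(m)\le1/m$ so small that $\rho_m^{r(m)}\le2\lambda_m^{r(m)}$, and that the difference above is at most $(2^nn^2+1)/m$ for the first $m$ pairs. Then (3) holds for $j=0$ with $\lambda_m^{r(m)}$ in place of $\lambda_m$. Also, $\rho_m^{r(m)}\to\rho$ weakly along the chosen subsequence.

Now apply Baire's theorem to the probability densities in $L_1(\lambda|_S)$. Bounded densities are dense, so we may take $\mu_0\le M'\lambda$ for some $M'\ge2$. Define $\pi_m$ with $\rho_m^{r(m)}$ in place of $\rho_m$. Then

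$$\pi_m\in F_N,\qquad\pi_m\le M'(\lambda+\lambda_m^{r(m)}),\qquad\pi\le 2M'\lambda .$$

Inequality (4) holds with $j=0$, with $\lambda_m^{r(m)}$ in place of $\lambda_m$, and with an extra factor $(M')^n$ in its second term. The conclusion follows as before, and $\pi$ has a density. Q.E.D.

Suppose that the condition of Theorem 2 holds with $\delta=0$ and that the density of $\mu$ is positive on $S$. Taking $\nu=\lambda$, we see that the detector of Theorem 1(d) for the sets $S^*$ satisfies $\lambda(S\Delta S_n)\to0$ wp1.

**3. Three counterexamples.** We first show that Theorem 1 cannot be obtained by splitting the class into countably many pieces that obey uniform laws, nor by applying the rule of [9] in another metric.

Let $\lambda$ be uniform on $[0,1]$. Divide the binary digits into consecutive blocks of lengths $1,2,3,\dots$, and write $x\sim x'$ if $x$ and $x'$ agree on infinitely many blocks. Let $\mathcal T$ be the class of countable sets $S\subset[0,1]$ such that each $x\in S$ satisfies $x\sim x'$ for all but finitely many $x'\in S$. By the Borel–Cantelli lemma, wp1 no two of the $Y_i$ are related. Each $S\in\mathcal T$ then contains only finitely many of them. Thus $\mathcal T\cup\{\mathbb R\}$ has property $P(0)$ and admits a consistent detector.

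Suppose that $\mathcal T=\bigcup_k\mathcal T_k$. Suppose also that for each $k$ there is a Borel set $E_k$ of $m_k$-tuples, of probability at least $1-2^{-k-1}$, such that no member of $\mathcal T_k$ contains all the points of a tuple in $E_k$. Such sets exist if each $\mathcal T_k$ obeys a uniform law of large numbers, because its members are null.

Construct random points $Z_{k,i}$, $i\le m_k$, as follows. To each pair of points with different first indices, assign infinitely many blocks, using no block for two pairs. On those blocks give the two points the same fair random digits. Let all digits otherwise be fair and independent. For each $k$, the points $Z_{k,1},\dots,Z_{k,m_k}$ are independent and uniform. So, with probability at least $1/2$, the $k$th tuple lies in $E_k$ for every $k$. The set of all the $Z_{k,i}$ then belongs to $\mathcal T$ but to no $\mathcal T_k$, a contradiction.

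It follows also that the members of $\mathcal T$ are not all closed in any separable metric whose open sets are Borel. If they were, each would miss a basic open set of positive measure. Grouping them according to that open set would give a decomposition of the kind just excluded.

Our second example shows that a class may be small in the sense of metric entropy and still allow no detection. Let $d\ge2$, let $\lambda$ be Gaussian, and let $\mathcal S$ consist of $\mathbb R^d$ and the open sets of perimeter at most one, in the sense of De Giorgi. This class is totally bounded for the distance $\lambda(S\Delta S')$, so it can be learned from a labeled sample from $\lambda$ (Benedek and Itai [3]). However, any sequence $y$ is covered by a union of open balls whose total measure and total perimeter are as small as we please. Thus $P(\delta)$ fails for every $\delta<1$, both for the sets $S$ and for the sets $S^*\supset S$. By Theorem 2, if a detector has vanishing false alarms for every density, then for each $\delta<1$ it has $\limsup E\beta_n>\delta$ for some density on some such open set.

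Finally, the reference measure cannot be removed. Following Garov and Chaudhuri [12], let $\mathcal S$ consist of $\mathbb R^d$ and the complements of single points. This class has Vapnik–Chervonenkis dimension one, so it has property $P(0)$ for every $\lambda$. A nonatomic $\mu$ is admissible with every member. If a single detector had vanishing error for every point mass $\nu$ outside $S$, its acceptance probability under such a $\mu$ would tend to zero at every point. This forces $E\alpha_n\to1$.

The rule of [9] does handle arbitrary $\nu$ outside a closed set, and that feature is not contained in Theorem 1. We do not characterize the classes that share it.

**4. Testing a second sample.** Suppose now that, besides $X_1,\dots,X_n$, we observe an independent sample $X_1',\dots,X_n'$ from an unknown distribution $\nu$. A *test* is a sequence of Borel functions of the two samples, with values in $[0,1]$, giving the probability that the system is declared normal. Call the test *consistent* if its probability of error tends to zero, for every admissible pair $(S,\mu)$, under each of the following hypotheses.

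$H_0$ (normal): $\nu\le b\mu$ for some finite, unknown $b$.

$H_1$ (abnormal): $\nu(S^c)>0$ and $\nu|_{S^c}\ll\lambda$.

The bound in $H_0$ corresponds to condition (6) of [9].

THEOREM 3. *Let $\mathcal S$ be any class of Borel sets containing $\mathbb R^d$. A consistent test of $H_0$ against $H_1$ exists if and only if $\mathcal S$ has property $P(0)$.*

*Proof.* Assume $P(0)$. Let $S_n$ be the detector of Theorem 1(d) with $\omega_n=n^{1/4}$, and let $N_n$ be the number of $X_i'$ outside $S_n$. Declare the system abnormal if $N_n\ge\sqrt n$. Under $H_0$, Markov's inequality gives

$$P\{N_n\ge\sqrt n\}\le\sqrt n\,b\,E\alpha_n\le bn^{-1/4}.$$

Under $H_1$, we have $\nu(S_n^c)\ge\nu(S^c)-\nu(S_n\setminus S)$, and the last term tends to zero wp1. By Chebyshev's inequality, $N_n/n-\nu(S_n^c)\to0$ in probability. Hence $P\{N_n<\sqrt n\}\to0$.

Conversely, let $(a_n)$ be a consistent test, and apply Lemma 3 with $l(n)=n$. Suppose that $c=\limsup\lambda_m(S)>\lambda(S)$ for some $y\in\Omega'$ and $S\in\mathcal S$. Since $h\le1$ and $\int h\,d\lambda=c$, there is $t>0$ for which $T=\{h\ge t\}\setminus S$ has positive measure. Put $\nu=\lambda(\cdot\mid T)$.

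For every $\mu$ concentrated on $S$, the hypothesis $H_1$ holds. So (2) is satisfied with $\sigma=\nu$ and $\delta=0$. The lemma, with $\varepsilon=1/2$, gives a probability measure $\pi$ such that

$$\pi\ge\eta t\lambda(T)\,\nu\qquad\text{and}\qquad\limsup J_n(\pi,\nu)\le\tfrac12 .$$

The first inequality says that $H_0$ holds for the admissible pair $(\mathbb R^d,\pi)$. Consistency then requires $J_n(\pi,\nu)\to1$, a contradiction. Thus (1) holds on $\Omega'$ with $\delta=0$. Q.E.D.

COROLLARY. *For a given $\lambda$ and a class of Borel sets containing $\mathbb R^d$, a consistent test of $H_0$ against $H_1$ exists if and only if a single new measurement can be classified consistently.*

## REFERENCES

[1] D. ANGLUIN, *Identifying languages from stochastic examples*, Tech. Rep. 614, Dept. of Computer Science, Yale Univ., 1988.

[2] A. BAÍLLO, A. CUEVAS AND A. JUSTEL, *Set estimation and nonparametric detection*, Canad. J. Statist., 28 (2000), pp. 765–782.

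[3] G. M. BENEDEK AND A. ITAI, *Learnability with respect to fixed distributions*, Theoret. Comput. Sci., 86 (1991), pp. 377–389.

[4] L. BLUM AND M. BLUM, *Toward a mathematical theory of inductive inference*, Inform. and Control, 28 (1975), pp. 125–155.

[5] O. BOUSQUET, S. HANNEKE, S. MORAN, R. VAN HANDEL AND A. YEHUDAYOFF, *A theory of universal learning*, Proc. 53rd ACM Symposium on Theory of Computing, 2021.

[6] M. CAMPOS AND W. SAMOTIJ, *Towards an optimal hypergraph container lemma*, arXiv:2408.06617.

[7] A. CUEVAS AND R. FRAIMAN, *A plug-in approach to support estimation*, Ann. Statist., 25 (1997), pp. 2300–2312.

[8] A. DEMBO AND Y. PERES, *A topological criterion for hypothesis testing*, Ann. Statist., 22 (1994), pp. 106–117.

[9] L. DEVROYE AND G. L. WISE, *Detection of abnormal behavior via nonparametric estimation of the support*, SIAM J. Appl. Math., 38 (1980), pp. 480–488.

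[10] Z. FANG, Y. LI, F. LIU, B. HAN AND J. LU, *On the learnability of out-of-distribution detection*, arXiv:2404.04865.

[11] C. GAO, L. SHAN, V. SRINIVAS AND A. VIJAYARAGHAVAN, *Volume optimality in conformal prediction with structured prediction sets*, arXiv:2502.16658.

[12] K. GAROV AND K. CHAUDHURI, *A closer look at the learnability of out-of-distribution (OOD) detection*, arXiv:2501.08821.

[13] A. S. KECHRIS, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[14] A. P. KOROSTELEV AND A. B. TSYBAKOV, *Minimax Theory of Image Reconstruction*, Springer, New York, 1993.

[15] L. LE CAM AND L. SCHWARTZ, *A necessary and sufficient condition for the existence of consistent estimates*, Ann. Math. Statist., 31 (1960), pp. 140–150.

[16] J. H. LEE, A. MEHROTRA AND M. ZAMPETAKIS, *Smoothed analysis of learning from positive samples*, Proc. 58th ACM Symposium on Theory of Computing, 2026; arXiv:2504.10428.

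[17] N. LITTLESTONE, *From on-line to batch learning*, Proc. 2nd Workshop on Computational Learning Theory, 1989, pp. 269–284.

[18] C. MCDIARMID, *On the method of bounded differences*, Surveys in Combinatorics, Cambridge Univ. Press, 1989, pp. 148–188.

[19] B. K. NATARAJAN, *On learning Boolean functions*, Proc. 19th ACM Symposium on Theory of Computing, 1987, pp. 296–304.

[20] A. RAKHLIN, O. SHAMIR AND K. SRIDHARAN, *Relax and randomize: From value to algorithms*, Advances in Neural Information Processing Systems, 25 (2012).

[21] C. D. SCOTT AND R. D. NOWAK, *Learning minimum volume sets*, J. Mach. Learn. Res., 7 (2006), pp. 665–704.

[22] R. J. SERFLING, *Approximation Theorems of Mathematical Statistics*, Wiley, New York, 1980.

[23] V. S. VARADARAJAN, *On the convergence of sample probability distributions*, Sankhyā, 19 (1958), pp. 23–26.
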